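# Mean-field equilibrium for discontinuous $N$-player races, and how many checkpoints it survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider races in which $N$ players, not necessarily equal, steer their own random scores by time-dependent strategies. Chance acts on them independently, effort carries no cost other than risk, and the highest score takes all. We formulate a mean-field equation for this discontinuous game and bound its error uniformly in the dynamics.

Suppose first that the players cannot see each other, and that the equation has a solution in which nobody wins with probability above $\delta$. Then every Nash equilibrium reproduces the mean-field winning probabilities with a total error $O(\sqrt{\delta\log(e/\delta)})$, and this order is optimal.

Suppose next that the race has $K$ legs, with finitely many actions and intermediate outcomes, and that everything is revealed after each leg. If nobody's chance at the last checkpoint exceeds $\delta$, a subgame-perfect equilibrium has error at most $\delta^{3^{-K}}$, up to logarithms. For $\delta\le 10/N$, mean-field theory becomes exact uniformly over such races if and only if $3^K=o(\log N)$.

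## 1. Introduction

Mean-field theory rests on the idea that each member of a large system feels only an average of the others. A competition with a single prize puts this idea to a severe test. The result is decided by an extreme, which keeps fluctuating however large the field is, and the payoff jumps when one competitor passes another.

Hilhorst and Appert-Rolland [1] studied such a competition, an $N$-player form of Dresher's duel [2]. Each player picks $x\in[0,1]$, is eliminated with probability $x$, and otherwise scores $x$. They computed the symmetric Nash equilibrium and its large-$N$ scaling form. They ended by asking for a mean-field game with discontinuous payoff in which the players adapt their strategies over time.

In this paper we formulate such a game and determine when its predictions hold. The rules are as follows.

1. The race has $K$ legs. In each leg the players $i=1,\dots,N$ simultaneously choose actions.
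2. Chance then determines an outcome for each player, such as distance covered, fatigue, or elimination. Its law depends in an arbitrary way on the player, his action, and his own past. The draws for different players are independent.
3. After each leg but the last, a *checkpoint* displays all actions and outcomes so far. In the *silent* version of the race there is no display, and each player knows only his own past.
4. The outcome of the last leg is a real score. The highest score wins, with ties broken at random. The winner gains $N-1$ and the others lose $1$.

Each player therefore maximizes his probability of winning. The game of [1] has $K=1$.

The mean-field equation reduces the race to $N$ one-player problems coupled through a single function. We prove three results about it.

* **Silent race (Theorem 1).** If the equation has a solution without a favourite, then all Nash equilibria, symmetric or not, are close to it. So are all coarse correlated equilibria given by a finite lottery. The strategy sets are arbitrary.
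* **Race with checkpoints (Theorem 2).** In a finite race that is still without a favourite at the last checkpoint, the same solution describes the subgame-perfect equilibria. Each checkpoint costs a cube root in the error bound.
* **Optimality (Theorems 3 and 4).** The silent bound on the winning probabilities is attained, including its logarithm. The cube roots also occur, so that mean-field theory can break down after $\log_3\log N+O(1)$ legs.

The next two subsections place these results in the literature.

### 1.1 Discontinuous games

Variants of the many-player duel were solved by Sakaguchi [3], by Henig and O'Neill [4] and, for unequal players, by Presman and Sonin [5]. Alpern and Howard [6] treat winner-takes-all games as games in which each player selects the distribution of his score, and we adopt this description. Seel and Strack [7] solve a silent contest between stopped diffusions. Whitmeyer [8] studies symmetric equilibria when distributions have a convex cost. Abraham [9] examines numerically the correlated equilibria of a game close to that of [1].

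These works concern particular strategy sets or symmetric equilibria. Our aim is to control all equilibria, for arbitrary and unequal players.

### 1.2 Large-$N$ limit

Mean-field games [10] with rewards depending on rank are studied in [11–13], and large static contests in [14]. In these limits a player is paid according to his quantile in a continuum. A single prize lies outside that scaling. The appropriate object is then a Poisson process of leading scores, as in extreme value theory and in the spirit of Myerson's Poisson games [15].

Our uniqueness proof is the monotonicity argument of Lasry and Lions [10]. Bayraktar and Zhang [11, Remark 3.4] observed that it applies to rewards convex in the rank.

Fudenberg and Levine [16] compared equilibria with and without observation in two-period games with many players, and showed the importance of uniqueness in the second period. Our induction over the legs is a quantitative form of that idea. The counterexample of Section 5.2 uses end-game punishments as in Benoît and Krishna [17]. The rapid growth of small incentives backwards in time is known from Conlon [18].

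To our knowledge, the uniform error bounds, their optimality, and the threshold in $K$ are new.

## 2. Winning probability and mean-field equation

### 2.1 Score laws

In the silent race a strategy matters only through the distribution function of the score. Let $\mathcal S_i$ be the set of distribution functions available to player $i$. It is convex, because strategies may be mixed. In Sections 2 and 3 it is otherwise arbitrary, so that continuous time is also covered.

To break ties we attach an independent uniform number to each score and order the pairs lexicographically. Each estimate below involves only finitely many laws and their mixtures. Opening each of their countably many atoms into an interval makes these laws continuous without changing the ranking. We therefore take all distribution functions to be continuous.

We write $\bar G=1-G$, use $\|\cdot\|$ for the supremum norm, and set
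$$\ell(u)=\log(e/u),\qquad \varphi(u)=u-1-\log u .$$

If the players use $F_1,\dots,F_N$, the winning score has law $F=\prod_iF_i$. Player $i$ wins with probability $p_i=\int F_{-i}\,dF_i$, where $F_{-i}=\prod_{j\ne i}F_j$. He certainly wins if he alone exceeds a given level, so $F_{-i}\bar F_i\le p_i$. Hence
$$dF=\sum_iF_{-i}\,dF_i,\qquad F\le F_{-i}\le F+p_i. \tag{2.1}$$

We need two elementary inequalities. Since $\varphi''(u)=u^{-2}$, Taylor's formula gives
$$\varphi(b/a)\ge\frac{(a-b)^2}{2\max(a,b)^2}. \tag{2.2}$$
Next, let $A,B:\mathbb R\to[0,1]$ be continuous and nondecreasing, with limit $1$ at $+\infty$. Then
$$\tfrac13\|A-B\|^3\le\int(A-B)^2\,dA+\big(A(-\infty)-B(-\infty)\big)_+ . \tag{2.3}$$
To see this, fix $x_0$. Wherever $A(x)$ lies strictly between $A(x_0)$ and $B(x_0)$, monotonicity gives $|A(x)-B(x)|\ge|A(x)-B(x_0)|$. Now integrate over these values of $A$. The last term in (2.3) covers any values that $A$ does not take.

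### 2.2 The equation and its solution

Given laws $G_i\in\mathcal S_i$, replace the field by a Poisson process of scores with intensity $\sum_i dG_i$. The probability that it has no point above $x$ is
$$H(x)=\exp\Big(-\sum_i\bar G_i(x)\Big). \tag{2.4}$$
We call $(G_i)$ a *mean-field equilibrium* if
$$q_i:=\int H\,dG_i=\max_{G\in\mathcal S_i}\int H\,dG\qquad\text{for all }i. \tag{2.5}$$
Thus each player solves his own control problem with terminal reward $H$, and (2.4) is the consistency condition. Note that
$$\sum_i dG_i=\frac{dH}{H},\qquad H(-\infty)=e^{-N},\qquad\sum_iq_i=1-e^{-N}. \tag{2.6}$$

**Proposition.** *All mean-field equilibria have the same $H$ and the same $q$. One exists if each $\mathcal S_i$ is a set of continuous distribution functions that is compact for $\|\cdot\|$. In particular, one exists if each player has finitely many pure strategies.*

*Proof.* The integral $\int H\,dG$ is linear in $G$ and jointly continuous in $(G,G_1,\dots,G_N)$. The best-reply map therefore has a closed graph and nonempty convex values. On a compact convex set such a map has a fixed point [19].

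Let $H$ and $\tilde H$ belong to two equilibria. In (2.5) for each of them, try the strategies of the other and sum over $i$. By (2.6),
$$\int\frac{\tilde H}{H}\,dH\le\int dH,\qquad\int H\,d\log\frac{\tilde H}{H}\le0 .$$
Integrating the second inequality by parts and adding the first gives $\int\varphi(\tilde H/H)\,dH\le0$. By (2.2) and (2.3) we have $H=\tilde H$, and (2.5) then fixes $q$. ∎

### 2.3 The game of Hilhorst and Appert-Rolland

For the game of [1], put $q=(1-e^{-N})/N$ and $c=(q-e^{-N})/(N+\log q)$. The mean-field equilibrium has
$$H(x)=\frac{q-cx}{1-x},\qquad 0\le x\le a=\frac{1-q}{1-c}.$$
The players draw $x$ from the density $H'/[N(1-x)H]$ on $[0,a]$. The stated value of $c$ normalizes this density, and it is also the mean value of $H$ for an eliminated player. The payoff $(1-x)H(x)+xc$ equals $q$ on $[0,a]$ and is smaller beyond.

With $x=a+\xi/N$ and $N\to\infty$, the density of $\xi$ tends to $(1-\xi)^{-2}$. This is the scaling function found in [1].

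## 3. The silent race

### 3.1 All equilibria are close to each other

We allow more than Nash equilibria. A *correlated profile* is a finite lottery over profiles $(F_1,\dots,F_N)$ with $F_i\in\mathcal S_i$. Let $F$ be the resulting law of the winning score, and let $p_i$ be the winning probabilities.

Let $r_i\ge0$ be the most that player $i$ can add to $p_i$ by ignoring the lottery and using a fixed strategy. The *total regret* is $r=\sum_ir_i$. Nash equilibria and coarse correlated equilibria have $r=0$.

**Theorem 1.** *Let $(G_i)$ be a mean-field equilibrium with $\max_iq_i\le\delta\le1$. For any correlated profile, put $\rho=r+2\delta\,\ell(\delta)$. Then*
$$\sum_i|p_i-q_i|\le5\rho^{1/2},\qquad\|F-H\|\le4\rho^{1/3}. \tag{3.1}$$
*The same holds if $(G_i)$ is instead a Nash equilibrium, with $H=\prod_iG_i$ and winning probabilities $q_i\le\delta$.*

The hypothesis concerns only the reference $(G_i)$. Mean-field theory thus certifies itself: if it predicts no favourite, it is accurate. The race then has an approximate value, much as a two-player zero-sum game has an exact one. Any symmetric equilibrium, such as that of [1], is a reference with $\delta=1/N$.

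*Proof.* Put $H_i=H$ in the mean-field case and $H_i=\prod_{j\neq i}G_j$ in the Nash case. By (2.1) and (2.6), in both cases
$$H\le H_i\le H+\delta,\qquad\sum_iH_i\,dG_i=dH,\qquad q_i=\max_{G\in\mathcal S_i}\int H_i\,dG ,$$
and $H(-\infty)=1-\sum_iq_i\le\delta$.

*The field cannot be much stronger than $H$.* Let $F_i\in\mathcal S_i$. For every $y$ we have $H(y)\bar F_i(y)\le\int H\,dF_i\le\delta$, that is, $H-\delta\le HF_i$. Writing $-\log F_i(x)=\int_x^\infty dF_i/F_i$ and exchanging the integrations, we find
$$-\int_{H>\delta}\log F_i\;dH=\int\frac{(H-\delta)_+}{F_i}\,dF_i\le\int H\,dF_i\le q_i .$$
We sum over $i$ and average over the lottery. Since $-\log$ is convex,
$$-\int_{H>\delta}\log F\;dH\le1. \tag{3.2}$$

*The field cannot be much weaker than $H$.* By switching to $G_i$, player $i$ wins with probability at least $\int F\,dG_i$. Therefore
$$\int F\,dG_i\le p_i+r_i. \tag{3.3}$$
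Since $\sum_idG_i\ge dH/(H+\delta)$, summation gives
$$\int\frac{F}{H+\delta}\,dH\le1+r. \tag{3.4}$$

*Combining the two bounds.* From $\log(u+\delta)\le\log u+\delta/u$ we get
$$\int_\delta^1\big[\log(u+\delta)-1\big]\,du\le-2+2\delta\,\ell(\delta).$$
Adding this to (3.2) and (3.4) yields
$$\int_{H>\delta}\varphi\Big(\frac F{H+\delta}\Big)\,dH\le\rho. \tag{3.5}$$

By (2.2) it follows that $\int_{H>\delta}(F-H-\delta)^2\,dH\le8\rho$. Then (2.3) gives
$$\tfrac13\|F-H\|^3\le16\rho+2\delta^2+\delta\le18\rho,$$
which proves the second bound in (3.1).

For the first bound, (3.3) gives
$$q_i-p_i\le r_i+\int\Big(1-\frac F{H+\delta}\Big)_+H_i\,dG_i .$$
By (2.2), (3.5) and the Cauchy–Schwarz inequality, $\sum_i(q_i-p_i)_+\le r+\delta+\sqrt{2\rho}$. Since $\sum_i(p_i-q_i)\le\delta$, we obtain $\sum_i|p_i-q_i|\le2\rho+2\sqrt{2\rho}$. This suffices when $\rho\le1$, and for $\rho>1$ the bound is trivial. ∎

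### 3.2 The mean-field strategies are nearly optimal

There is also a converse: *a mean-field equilibrium with $\max_i q_i\le\delta\le 1$, when played in the actual silent race, has total regret at most $4\delta\,\ell(\delta)$.*

Indeed, $\prod_{j\ne i}G_j\le He^{\bar G_i}\le H+2H\bar G_i$. Let $E_i$ be the upper interval $\{H>\delta q_i\}$, and let $g_i$ be its probability under $G_i$. On $E_i$ we have $\bar G_i\le g_i$. Any strategy of player $i$ therefore wins with probability at most $q_i+2\delta q_i+2q_ig_i$.

On $E_i$ we also have $q_i\le\min(\delta,H/\delta)$. Hence, by (2.6),
$$\sum_iq_ig_i\le\int_0^1\min(\delta,u/\delta)\,\frac{du}u=\delta+2\delta\log(1/\delta).$$
The best-reply winning probabilities thus sum to at most $1+4\delta\,\ell(\delta)$, while the actual ones sum to $1$.

## 4. The race with checkpoints

### 4.1 Statement of the result

Checkpoints make the scores dependent, and they allow the field to retaliate against a player who deviates. Neither (3.2) nor (3.3) is then available.

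We take the race to be *finite*: there are finitely many actions, and finitely many outcomes in each leg before the last. The laws of the final scores remain arbitrary, and no constant will depend on the sizes of these sets. Let $H$ and $q$ be given by the mean-field equation of the silent version.

A *position* $h=(h_1,\dots,h_N)$ lists the histories of all players at the start of a leg. Fix a *subgame-perfect equilibrium*, that is, a profile of possibly random strategies which is a Nash equilibrium from every position. One exists by backward induction. From position $h$, let $F_h$ be the law of the winning score and $p_i(h)$ the winning probabilities. At the start of the race we write $F$ and $p_i$.

We now measure how far the race is from having a favourite. At the start of the last leg put
$$\delta(h)=\max_ip_i(h).$$
At an earlier position $h$, let $h'$ be the random next position under the equilibrium. Let $h'[i\to y]$ be obtained from it by giving player $i$ the history $y$, which may be any one-leg extension of $h_i$. Put
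$$\delta(h)=\max_{i,y}\,\mathbb E\,\delta\big(h'[i\to y]\big), \tag{4.1}$$
and let $\delta$ be the value at the start.

In words, $\delta$ is the expected chance of the favourite at the last checkpoint, when an adversary may tamper with one player per leg. Any uniform bound on the chances at the last checkpoint is in particular a bound on $\delta$.

The components of $h'$ are independent, so $\mathbb E\,\delta(h')\le\delta(h)$. By induction,
$$1/N\le\max_ip_i(h)\le\delta(h)\le 1. \tag{4.2}$$

**Theorem 2.** *Consider any subgame-perfect equilibrium of a finite race with $K$ legs, and put $d=\delta^{3^{-K}}$. Then*
$$\|F-H\|\le48\,d\,\ell(d)^{1/2},\qquad\sum_i|p_i-q_i|\le113\,d\,\ell(d)^{3/2}. \tag{4.3}$$

This is our principal result.

The number $\delta$ can often be bounded from the rules alone. Suppose, for example, that:

* each leg before the last is survived with probability at least $s$, whatever the player does;
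* players eliminated in these legs rank below the survivors;
* the tails $\bar G$ of the final scores of any two survivors always differ by a factor of at most $B$.

The last condition holds if the score is a bounded distance plus logistic noise.

With $n\geq 1$ survivors at the last checkpoint, $p_i(h)\le\int_0^1(1-u/B)^{n-1}du\le B/n$. Despite the adversary, $n\ge Y-K+1$, where $Y$ is binomial with parameters $N$ and $s^{K-1}$. Hence every equilibrium has
$$\delta\le\mathbb E\,\frac{B(K+1)}{Y+1}\le\frac{B(K+1)}{Ns^{K-1}} .$$

### 4.2 A comparison lemma

We need a form of uniqueness that tolerates errors. Given a family of sets $(\mathcal S_i)$, call a continuous distribution function $F$ *$\varepsilon$-balanced* if
$$\sum_i\sup_{G\in\mathcal S_i}\int(F-\varepsilon)_+\,dG\le1, \tag{4.4}$$
and if there exist $G_i\in\mathcal S_i$ such that
$$\exp\Big(-\sum_i\bar G_i\Big)\le F+\varepsilon. \tag{4.5}$$
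Both conditions become weaker as $\varepsilon$ grows.

**Lemma.** *If $F$ and $\tilde F$ are $\varepsilon$-balanced for the same family, with $0<\varepsilon\le1$, then $\|F-\tilde F\|^3\le96\,\varepsilon\,\ell(\varepsilon)$.*

*Proof.* Put $f=F+\varepsilon$ and $g=\tilde F+\varepsilon$. In (4.4) for $F$, try the $G_i$ that (4.5) provides for $\tilde F$. Exchanging the integrations gives
$$1\ge\int_{F>\varepsilon}\sum_i\bar G_i\,dF\ge-\int_{F>\varepsilon}\log g\;df .$$
Since $g\ge\varepsilon$, it follows that $-\int\log g\,df\le1+\varepsilon\log(1/\varepsilon)$. The same holds with $f$ and $g$ exchanged.

Let $b=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. Integration by parts gives
$$\int\frac gf\,df=b-\int\log f\,dg,\qquad\int(1-\log f)\,df=2-b .$$
Therefore
$$\int\varphi(g/f)\,df=-\int\log g\,df-\int\log f\,dg+2b-2\le4\varepsilon\,\ell(\varepsilon).$$
By (2.2) and (2.3), the left side is at least $\|F-\tilde F\|^3/24$. ∎

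To iterate this bound we use the function $\omega(u)=u\,\ell(u)^{1/2}$. On $(0,1]$ it is increasing and concave, and $\omega(u)\ge u$.

Take $\varepsilon=a\,\omega(u^3)$ with $a\ge1$. Then $u^3\le\varepsilon\le a u^3\sqrt{3\ell(u)}$, and hence $\ell(\varepsilon)\le3\ell(u)$. Since $96\cdot3\sqrt3<8^3$, any two $\varepsilon$-balanced laws satisfy
$$\|F-\tilde F\|\le8a^{1/3}\omega(u). \tag{4.6}$$
This remains true for $\varepsilon>1$, because the right side then exceeds $1$. For $a=200$ we also have
$$\min(\varepsilon,1)\le\varepsilon^{1/3}\le8\,\omega(u). \tag{4.7}$$

### 4.3 Induction over the legs

Let $\mathcal S_i(y)$ be the set of score laws that player $i$ can obtain from history $y$ without looking at the others. Let $G_{i,h}$ be the law of his score in the equilibrium started at $h$.

We have $G_{i,h}\in\mathcal S_i(h_i)$. Indeed, he can draw in advance all the random numbers that drive his rivals, simulate their play, and respond to the simulation.

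If $j$ checkpoints remain after position $h$, define
$$\varepsilon(h)=200\,\omega\big(\delta(h)^{3^{-j}}\big).$$
We shall prove that at every position
$$\exp\Big(-\sum_i\bar G_{i,h}\Big)\le F_h+\delta(h), \tag{4.8}$$
$$\int\big(F_h-\varepsilon(h)\big)_+\,dG\le p_i(h)\qquad\text{for all }i\text{ and }G\in\mathcal S_i(h_i). \tag{4.9}$$

*The last leg.* For $j=0$ the scores are independent. By (2.1),
$$\sum_idG_{i,h}\ge \frac{dF_h}{F_h+\delta(h)} .$$
Integrating from $x$ to $\infty$ gives (4.8). The Nash property and (2.1) give (4.9).

*Earlier legs.* Let $j\ge1$, and assume both statements at all next positions. The quantities $\bar G_{i,h}$ and $F_h$ are the averages of their values at $h'$. Jensen's inequality and $\mathbb E\,\delta(h')\le\delta(h)$ therefore give (4.8).

For (4.9) we first show that one player can hardly change the law of the winning score, whatever retaliation he provokes. Fix $i$, $y$ and a value of $h'$, and set
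$$h''=h'[i\to y],\qquad u=\max\big(\delta(h'),\delta(h'')\big)^{3^{-j}},\qquad\varepsilon=200\,\omega(u^3).$$
Then $\varepsilon$ is at least as large as $\varepsilon(h')$, $\varepsilon(h'')$, $\delta(h')$ and $\delta(h'')$.

The positions $h'$ and $h''$ share the family $(\mathcal S_m(h'_m))_{m\ne i}$, from which player $i$ is omitted. We claim that $F_{h'}$ is $7\varepsilon$-balanced for this family. Condition (4.4) follows from (4.9) at $h'$.

To check (4.5), note that at every point (4.9) and (4.2) give
$$\bar G_{i,h'}\,(F_{h'}-\varepsilon)_+\le p_i(h')\le\varepsilon .$$
Thus $\bar G_{i,h'}(F_{h'}+\varepsilon)\le3\varepsilon$. Using (4.8) and the bound $e^s\le1+2s$ on $[0,1]$, we get
$$\exp\Big(-\sum_{m\ne i}\bar G_{m,h'}\Big)\le(F_{h'}+\varepsilon)(1+2\bar G_{i,h'})\le F_{h'}+7\varepsilon .$$
This proves the claim, and the same argument applies to $F_{h''}$.

Now (4.6) with $a=1400$ gives $\|F_{h'}-F_{h''}\|\le90\,\omega(u)$. Together with (4.7) this yields
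$$\big(F_{h''}-\varepsilon(h'')\big)_+\ge\big(F_{h'}-98\,\omega(u)\big)_+ .$$
We average over $h'$, keeping $i$ and $y$ fixed. Bounding the maximum in $\omega(u)$ by a sum, and using concavity and (4.1), we have $\mathbb E\,\omega(u)\le2\,\omega\big(\delta(h)^{3^{-j}}\big)$. Jensen's inequality then gives
$$\mathbb E\big(F_{h''}-\varepsilon(h'')\big)_+\ge\big(F_h-\varepsilon(h)\big)_+. \tag{4.10}$$

It suffices to prove (4.9) for a pure silent strategy. Its first action leads to history $y$ with some probability $\pi(y)$, and its score law is $G=\sum_y\pi(y)G_y$ with $G_y\in\mathcal S_i(y)$.

Player $i$ cannot profit by taking that first action and then returning to the equilibrium. Using (4.9) at $h''$, and then (4.10), we find
$$p_i(h)\ge\sum_y\pi(y)\,\mathbb E\,p_i(h'')\ge\sum_y\pi(y)\int\mathbb E\big(F_{h''}-\varepsilon(h'')\big)_+\,dG_y\ge\int\big(F_h-\varepsilon(h)\big)_+\,dG .$$
This completes the induction.

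### 4.4 Completing the proof

At the start of the race $j=K-1$. By (4.8) and (4.9), $F$ is $\varepsilon$-balanced for the silent race, with $\varepsilon=200\,\omega(d^3)$.

The distribution function $\hat H=(H-e^{-N})/(1-e^{-N})$ satisfies $\hat H\le H\le\hat H+e^{-N}$. Since $e^{-N}\le\delta\le\varepsilon$, equations (2.4) and (2.5) show that it too is $\varepsilon$-balanced. By (4.6),
$$\|F-H\|\le47\,\omega(d)+e^{-N}\le48\,\omega(d).$$

Now put $\Delta=56\,\omega(d)$, and apply (4.9) to the mean-field strategy $G_i$. With (4.7) this gives $q_i-p_i\le\int\min(H,\Delta)\,dG_i$. By (2.6),
$$\sum_i(q_i-p_i)_+\le\int_0^1\min(u,\Delta)\,\frac{du}u\le\Delta\,\ell(d).$$
Since $\sum_i|p_i-q_i|=2\sum_i(q_i-p_i)_++e^{-N}$, Theorem 2 follows. ∎

## 5. Scaling in the large-$N$ limit: the bounds are attained

In both examples below, the score of player $i$ is $-T_i$, where $\mathbb P(T_i>t)=e^{-\lambda_i(t)}$ and his actions determine $\lambda_i$. The smallest $T_i$ wins. With $\Lambda=\sum_i\lambda_i$ we have
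$$p_i=\int_0^\infty e^{-\Lambda}\,d\lambda_i. \tag{5.1}$$
The letters $c$ and $C$ denote positive absolute constants.

### 5.1 The silent race

**Theorem 3.** *For every sufficiently large even $N$ there is a one-leg race, with at most two actions per player and $\max_iq_i\le C/N$, that has two Nash equilibria satisfying*
$$\sum_i|p_i^+-p_i^-|\ge c\sqrt{(\log N)/N}.$$

At least one of the two is at half this distance or more from $q$. The first bound in (3.1) therefore has the right order.

*Proof.* Fix a smooth function $\chi\not\equiv0$ supported in $(0,1)$, with $|\chi|,|\chi'|\le\frac12$ and $\int\chi e^{-t}dt=0$. Put $\kappa=\int\chi^2e^{-t}dt$. For a small constant $b\in(0,1)$ let
$$L=\lfloor\tfrac14\log N\rfloor,\qquad\theta=\frac b{\sqrt{NL}},\qquad\eta=L\theta .$$

Form disjoint classes $k=1,\dots,L$ of sizes $N_k=2\lfloor Ne^{-k}/2\rfloor$. Give the players signs $s_i=\pm1$ that sum to zero in each class and also among the remaining players. A player in class $k$ chooses $\tau=\pm1$, and then has
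$$\lambda_i'(t)=\begin{cases}(1+s_i\chi(t))/N+\tau\theta\chi'(t)/N_k,&0<t<1,\\ (1+\tau s_i\chi'(t-k))/N_k,&k<t<k+1,\\ 1/N,&t>L+1,\\ 0,&\text{otherwise.}\end{cases}$$
The remaining players have no choice; for them we omit the $\tau$ term and the second line. The rates are nonnegative for large $N$, because $\theta/N_k\le1/N$.

Suppose that everybody chooses the same $\tau$, so that $\Lambda(t)=t+\tau\eta\chi(t)$. If player $i$ changes $\lambda_i$ to $\lambda_i+\zeta$, he gains what the others lose, namely
$$\int(1-e^{-\zeta})\,e^{-\Lambda}\,d(\Lambda-\lambda_i).$$
When he reverses his action, $\zeta$ is supported in two intervals.

On $(0,1)$ we have $\zeta=-2\tau\theta\chi/N_k$ and $e^{-\Lambda}d(\Lambda-\lambda_i)=(1+O(\eta))\,e^{-t}dt$. The leading term integrates to zero, so the contribution is
$$O(\theta\eta/N_k)=O\big(b^2/(NN_k)\big).$$

On $(k,k+1)$ we have $\zeta=-2z$, with $z=\tau s_i\chi(t-k)/N_k$. Using $\int ze^{-t}dt=0$ and $2\int zz'e^{-t}dt=\int z^2e^{-t}dt$, we find the contribution
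$$\int(1-e^{2z})\big(1-N_k^{-1}-z'\big)e^{-t}dt=-\frac{\kappa e^{-k}}{N_k^2}\big(1+O(N_k^{-1})\big)\le-\frac\kappa{2NN_k}.$$
For small $b$ the total is negative. Hence both unanimous profiles are Nash equilibria.

In (5.1) only the interval $(0,1)$ distinguishes them, because $\int\chi'e^{-t}dt=0$. Expanding there gives
$$p_i^+-p_i^-=-2\kappa s_i\eta/N+O(\eta^2/N).$$
Since $\eta=b\sqrt{L/N}$, this proves the lower bound.

It remains to bound $q_i$. For $t\le L+1$ and any actions, we have $\Lambda(t)\ge t-1$ and $\sum_i\lambda_i(t)^2=o(1)$. Hence $H(-t)\le e^{2-t}$, and these times contribute at most $C/N$ to $q_i$. At later times the densities of any two $T_i$ differ by a factor of at most $2$, so those times contribute at most $2/N$. ∎

### 5.2 The race with checkpoints

**Theorem 4.** *There is an $N_0$ such that for all $N\ge N_0$ and all $K\ge2$ some finite race with $K$ legs has the following properties. No player wins with probability above $10/N$, whatever the actions. Two subgame-perfect equilibria satisfy*
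$$\|F^+-F^-\|\ge c\,N^{-3^{1-K}},\qquad\sum_i|p_i^+-p_i^-|\ge c\,N^{-2\cdot3^{1-K}}. \tag{5.2}$$

The mechanism is that the field can reduce a player's chances by a relative amount of order $\eta$, at a relative cost of order $\eta^3$ to each of its members. A small threat in one leg thus enforces a much larger one in the leg before.

*Proof.* Divide an initial part of the $t$ axis into unit intervals, called *slots*, on which all rates $\lambda_i'$ are constant. The increase of $\lambda_i$ over a slot is the *load* of player $i$ there. By (5.1), a load $l$ in a slot where $\Lambda$ runs from $v$ to $v'$ earns $l$ times the mean of $e^{-s}$ over $[v,v']$.

The slots come in consecutive *blocks* of five, and each leg has its own blocks. After the last block all rates equal $1/N$. Chance intervenes only at the end of the race, when the $T_i$ are drawn.

*Parameters.* For a large constant $A$, define
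$$n_K=N,\qquad n_k=\big\lceil(An_{k+1})^{1/3}\big\rceil,\qquad\eta_k=2^{-k}/n_k\qquad(1\le k<K).$$
By induction, $A^{1/3}\le n_k\le\sqrt{8A}\,N^{3^{k-K}}$ for $k<K$. In particular $n_k^2\le N$ for $k<K$, once $N_0$ is large.

*Legs $k<K$.* Write $n=n_k$ and $\eta=\eta_k$. Split the players into $n$ groups, of sizes between $N/(2n)$ and $2N/n$. The leg has $n$ blocks. Each player chooses to be *active* in at most one of them and is *passive* in the others. The loads in block $m$ (indices modulo $n$) are:

| Slot | Load |
|---|---|
| 1 | $\eta/N$ for each active player |
| 2 | $\eta$, shared equally by group $m$ |
| 3 | $2\eta/N$ for each passive player |
| 4 | $\eta$, shared equally by group $m+1$ |
| 5 | $\eta/N$ for each active player |

*Leg $K$.* There are $N$ blocks, and we put $\eta=1/N$. In block $i$ (indices modulo $N$), player $i$ has load $\eta$ in slot 2, and player $i+2$ has load $\eta$ in slot 4. Player $i+1$ chooses between being passive, with load $\eta$ in slot 3, and being active, with loads $w$ in slot 1 and $\eta-w$ in slot 5. Here $w$ is defined by
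$$1-e^{-w}=\frac{1-e^{-\eta}}{1+e^{\eta}}. \tag{5.3}$$

*Payoffs.* The total load of each block does not depend on the actions. Every block therefore starts at a fixed value $v$ of $\Lambda$, with $v\le\sum_k4\cdot2^{-k}+3\le7$. It follows that the payoffs are sums over the legs, each term depending only on the actions in that leg.

A player's total load in all blocks is at most $9/N$, and the times after the last block add at most $1/N$ to his chance. Hence $p_i\le10/N$ always.

In leg $K$, the two actions of player $i+1$ earn him, in block $i$, $e^{-v}$ times
$$e^{-\eta}(1-e^{-\eta})\qquad\text{and}\qquad(1-e^{-w})+e^{-2\eta}(e^{-w}-e^{-\eta}).$$
These are equal by (5.3), so every choice of actions in the last leg is a Nash equilibrium. By being active, however, player $i+1$ costs player $i$ the amount
$$e^{-v}(1-e^{-w})(1-e^{-\eta})\ge c/N^2. \tag{5.4}$$

Now take a leg $k<K$ and a block in which a fraction $a$ of the players is active. On the $\Lambda$ scale, slots 1 and 5 are mirror images about the centre $v+2\eta$, and slot 3 is symmetric about that centre. From these three slots a player therefore earns
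$$\frac{2\eta}N\,e^{-v-2\eta}\big(1+O(\eta^2)\big),$$
whether he is active or passive and whatever the value of $a$. Slots 2 and 4 earn their groups the totals
$$e^{-v-a\eta}(1-e^{-\eta})\qquad\text{and}\qquad e^{-v-(3-a)\eta}(1-e^{-\eta}).$$

A unilateral change of action alters $a$ by $1/N$ in at most two blocks. Since $n_k^2\le N$, it gains in this leg at most
$$C\Big(\frac{\eta_k^3}N+\frac{\eta_k^2n_k}{N^2}\Big)\le\frac{C_1\,4^{-k}}{n_k^3N}. \tag{5.5}$$
If instead everybody changes from being passive everywhere to being active in block $m$, each member of group $m$ loses at least
$$\frac{c\,\eta_k^2n_k}N-\frac{C\eta_k^3}N\ge\frac{c_1\,4^{-k}}{n_kN}, \tag{5.6}$$
provided $A$ is large. Here $C_1$ and $c_1$ are absolute constants. By (5.4), after reducing $c_1$, a loss of the size on the right of (5.6) can also be inflicted on any player when $k=K$. We take $A\ge4C_1/c_1$.

*The equilibria.* Prescribe any actions for leg 1. In each later leg, everybody is to be passive if all obeyed the prescription in the preceding leg. Otherwise let $i$ be the lowest-numbered player who disobeyed. Before the last leg, everybody is then to be active in the block whose slot 2 belongs to the group of $i$. In the last leg, only player $i+1$ is to be active.

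From any position, a single deviation in leg $k<K$ gains at most (5.5). It loses at least (5.6), with $k+1$ in place of $k$, in the next leg, and it changes nothing afterwards. Since $n_k^3\ge An_{k+1}$, it does not pay. In the last leg everybody is indifferent. By backward induction the profile is subgame perfect.

Finally, compare two prescriptions for leg 1: everybody passive, and everybody active in block 1. At the end of slot 1 of that block, the laws of the winning score differ by $e^{-v}(1-e^{-\eta_1})\ge c/n_1$. By (5.6), the total chances of group 1 differ by at least $c/n_1^2$. The upper bound on $n_1$ gives (5.2). ∎

### 5.3 The threshold

The exponents for the winning score in Theorems 2 and 4 differ by one leg. This gap does not affect the threshold.

**Corollary.** *Let $K_N$ be any sequence of positive integers. Consider all finite races with $N$ players and $K_N$ legs, and all their subgame-perfect equilibria with $\delta\le10/N$. The supremum of $\|F-H\|$ tends to zero as $N\to\infty$ if and only if*
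$$3^{K_N}=o(\log N).$$
*The same is true of $\sum_i|p_i-q_i|$. Both statements remain true if $10/N$ is replaced by $N^{-\gamma}$, for any fixed $0<\gamma<1$.*

*Proof.* If the condition holds, then $d\to0$ in Theorem 2. If it fails, the right sides of (5.2) stay bounded away from zero along a subsequence. The two equilibria of Theorem 4 then cannot both approach $H$, nor can both approach $q$. ∎

## 6. Conclusion

Equations (2.4) and (2.5) define a mean-field game of the kind asked for in [1], with a discontinuous payoff and time-dependent strategies. In a silent race, a solution without a favourite determines the winning probabilities in all Nash equilibria, up to an error whose worst-case order we have found exactly. In a finite race with checkpoints and no favourite at the last of them, observing the rivals has a vanishing effect on the result as long as $3^K=o(\log(1/\delta))$. For $\delta$ of order $1/N$ this range cannot be extended, because a chain of threats can then amplify a microscopic indifference in the last leg into a macroscopic change.

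The proofs use that each player controls only his own score and pays no cost besides risk. They do not cover a physical interaction such as slipstreaming, which is the other extension proposed in [1].

The example of Theorem 4 uses score laws with structure on many scales. It would be interesting to know how many checkpoints can be allowed when the laws are uniformly smooth.
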